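\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\GG}{\mathbb G}
\newcommand{\eps}{\varepsilon}
\newcommand{\pl}{\mathrm{pl}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\title{A sharp threshold for efficient semi-supervised logistic regression under case-control sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Unlabeled covariates make the intercept of a logistic regression identifiable from a case-control study. The semiparametric maximum likelihood estimator is known to be asymptotically normal and efficient when the parameters are fixed and the three sample sizes grow in proportion. We replace these two assumptions by the divergence of one explicit effective sample size $K$. The sample sizes may be arbitrarily unbalanced, one labeled class may be absent, and the prevalence and the slope may tend to zero at any speed. The condition is sharp: if $K$ stays bounded, no estimator of the intercept is locally uniformly consistent. We give matching finite-sample upper and lower bounds for the intercept and for the slope. Below the threshold we find the limit law of the estimator, which is the projection of a Gaussian vector on a cone. We also construct a confidence set for the intercept that is valid on both sides of the threshold and agrees with the efficient interval above it.
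\end{abstract}

\noindent{\em Some key words}: Biased sampling; Case-control study; Rare disease; Semiparametric efficiency; Semi-supervised inference; Weak identification.

\section{Introduction}

For a binary outcome $Y$ and covariates $X\in\R^p$, the logistic regression model is
\begin{equation}\label{model}
\mathsf P(Y=1\mid X=x)=\frac{\exp(\alpha+\beta^\top x)}{1+\exp(\alpha+\beta^\top x)},\qquad \theta=(\alpha,\beta^\top)^\top .
\end{equation}
A case-control study draws $n_1$ subjects with $Y=1$ and $n_0$ subjects with $Y=0$. Such data determine the slope $\beta$ but not the intercept $\alpha$ (Prentice and Pyke, 1979). If $m$ unlabeled subjects are also drawn from the marginal law $F$ of $X$, then $\alpha$ is identified whenever $\beta\ne0$.

Quan, Lin, Chen and Yu (2024) studied the maximum likelihood estimator (MLE) of $(\theta,F)$ in this design. Their main theorem gives asymptotic normality and semiparametric efficiency. It assumes bounded continuous covariates, a fixed $\theta$ in a compact set, and proportional sample sizes. The model also appears in the literature on choice-based and biased sampling (Cosslett, 1981; Gilbert, 2000) and, as an exponential tilt mixture, in Qin (1999), Zhang and Tan (2020) and Tian {\it et al.} (2023). Lancaster and Imbens (1996) treated the design with only one labeled class. These results likewise hold the parameters and the sampling fractions fixed.

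Case-control studies, however, are used for rare diseases, the effects are often small, and the three samples may be of very different sizes. Some of these difficulties have been examined separately. Zou {\it et al.} (2002) found an irregularity at $\beta=0$ in a tilt mixture with known mixing proportions. Hastie and Fithian (2013) stressed that, with one labeled class, the prevalence is identified only through the shape of the link. Wang (2020) studied rare events in supervised logistic regression, and Zhang and Chen (2023) and Chen (2026) studied very unequal sample sizes in related models. General theories of weak identification, built on a single sample size, were given by Andrews and Cheng (2012) and, for bounded parameters, by Cox (2020). To our knowledge, it has not been determined for which sample sizes, prevalences and effect sizes the efficient normal limit holds.

This paper answers that question. Name the classes so that $n_1\le n_0$, and put
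\begin{equation}\label{SK}
\begin{gathered}
\tau=\frac{e^\alpha}{1+e^\alpha},\qquad M=\min(n_0,m),\\
S=n_1+M\tau^2|\beta|^2,\qquad K=(1-\tau)^2|\beta|^2\min(M\tau^2,S).
\end{gathered}
\end{equation}
We show that the best possible rates are $\min(1,S^{-1/2})$ for $\beta$ and $\min(1,K^{-1/2})$ for $\alpha$, and that the MLE attains both at every sample size. The single condition $K\to\infty$ gives asymptotic normality and efficiency of the estimators of $\alpha$, $\beta$ and $F$. Thus the MLE is efficient as soon as the intercept can be estimated at all. We also obtain its limit law when $K$ is bounded, and a confidence set for $\alpha$ that requires no knowledge of $K$.

Several tools are borrowed. The reduction of the likelihood to a multinomial one is standard in biased sampling (Vardi, 1985; Gilbert {\it et al.}, 1999). Limit laws given by Gaussian projections go back to Chernoff (1954), and our limiting problem has the form of a weak instrument regression (Staiger and Stock, 1997). The confidence set uses the conditioning idea of Moreira (2003) and Andrews and Mikusheva (2016). The main new step is a two-sided quadratic bound on the likelihood whose constants do not depend on the design or on $\theta$.

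Section 2 fixes the notation and Section 3 states the results. Section 4 works out several regimes, and Section 5 discusses the remaining restrictions. The proofs are in the Appendix.

\section{Notation and data structure}

Let $G_0$ and $G_1$ be the laws of $X$ among controls and cases, and put $G_2=F$ and $n_2=m$. We observe three independent random samples, of size $n_j$ from $G_j$. Write $n=n_0+n_1$ and $N=n+m$. The pooled covariates are $x_1,\dots,x_N$, and $x_i$ belongs to sample $j_i$. Exchanging the class names changes $\theta$ to $-\theta$, so the convention $n_1\le n_0$ loses nothing. We require $n_0,m\ge1$ and allow $n_1=0$.

Write $Fg=\int g\,dF$, and let
\[
w_0(x)=1,\qquad w_1(x)=e^{\beta^\top x},\qquad w_2(x)=v(x)=1-\tau+\tau e^{\beta^\top x}.
\]
Model (\ref{model}) says that $dG_j=(w_j/v)\,dF/F(w_j/v)$. This formula also makes sense for $\tau\in\{0,1\}$, that is, for $\alpha=\pm\infty$. Put
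\[
\mu=\sum_j n_jG_j,\qquad q_j(x)=\frac{n_jw_j(x)/F(w_j/v)}{\sum_k n_kw_k(x)/F(w_k/v)},
\]
so that $q_j\,d\mu=n_j\,dG_j$. For triples of functions $f=(f_0,f_1,f_2)$, define
\begin{equation}\label{norm}
\|f\|^2=\int\sum_{j<k}q_jq_k(f_j-f_k)^2\,d\mu ,
\end{equation}
and let $\langle\cdot,\cdot\rangle$ be the corresponding bilinear form.

Unmarked parameters are true values, and a prime marks a candidate value. Limits are taken along arbitrary sequences of $(n_0,n_1,m,\theta,F)$ with $p$ fixed. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $p$ and on the fixed quantities in conditions {\it C1--C3} below.

\section{Main results}

\subsection{Strength of identification}

The data measure the two vectors $\beta$ and $\tau\beta$. Accordingly, let
\[
\eta=(\beta,\tau\beta)\in\R^{2p},\qquad \cM=\{(\beta',\tau'\beta'):\beta'\in\R^p,\ 0\le\tau'\le1\}.
\]
For a candidate $\theta'$, write
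\begin{equation}\label{d}
z=\eta'-\eta=(\delta,u),\qquad d^2=S|\delta|^2+M|u|^2 .
\end{equation}
We shall prove that $d$ is, up to constants, the distance at which the likelihood separates $\theta'$ from $\theta$. The term $n_1$ in $S$ comes from comparing cases with controls. The term $M\tau^2|\beta|^2$ comes from the curvature of $v$, which is visible when controls are compared with unlabeled subjects. Recovering $\tau$ requires both vectors, which explains the minimum in $K$.

Under our conditions the prevalence $\pi=\mathsf P(Y=1)=\tau F(w_1/v)$ satisfies $\pi\asymp\tau$ and $1-\pi\asymp1-\tau$. One may therefore read $\tau$ as the prevalence in (\ref{SK}).

\subsection{Maximum likelihood estimation}

We use the likelihood of Quan {\it et al.} (2024). If the covariate law puts mass $p_i$ at $x_i$, the log-likelihood is
\[
l(\theta',{\bf p})=\sum_{i=1}^N\log\frac{p_i\,(w'_{j_i}/v')(x_i)}{\sum_{k=1}^N p_k\,(w'_{j_i}/v')(x_k)} .
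\]
Let $(\hat\theta,\hat{\bf p})$ be any measurable global maximizer over probability vectors ${\bf p}$, $\alpha'\in[-\infty,\infty]$ and $|\beta'|\le B$. It exists by compactness. Let $\hat F$ put mass $\hat p_i$ at $x_i$, and let $\pl(\theta')=\max_{\bf p}l(\theta',{\bf p})$.

To describe the information, let $\psi(t)=\int_0^1e^{rt}dr$, with derivative $\dot\psi$. For $z=(\delta,u)\in\R^{2p}$ and $b=(b_1,b_2)$, define the triple $h=h(z,b)$ by
\begin{equation}\label{h}
h_0=0,\quad h_1=b_1+\delta^\top x,\quad
h_2=b_2+\frac{(u^\top x)\psi(\beta^\top x)+\tau(\beta^\top x)(\delta^\top x)\dot\psi(\beta^\top x)}{v(x)} .
\end{equation}
When $n_1=0$ we always set $b_1=0$. Define the symmetric matrices $J$ and $I$ by
\[
z^\top Jz=\min_b\|h(z,b)\|^2,\qquad I=\Gamma^\top J\Gamma,\qquad
\Gamma=\frac{\partial\eta}{\partial\theta^\top}=\begin{pmatrix}0&\Id\\ \tau(1-\tau)\beta&\tau\,\Id\end{pmatrix}.
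\]
The proof of Theorem 2 shows that $I$ is the efficient information for $\theta$ in the whole sample. Let $\sigma^2$ and $\Sigma$ be the diagonal blocks of $I^{-1}$ for $\alpha$ and $\beta$. Let $\hat J$ be $J$ evaluated at $(\hat\theta,\hat F)$.

\subsection{An algorithm for confidence sets}

Fix $\gamma\in(0,1)$, and let $\chi^2_{k,\gamma}$ be the upper $\gamma$ point of $\chi^2_k$. For each $a\in\R$, carry out three steps.

\medskip
\noindent{\it Step 1.} Maximize $\pl(a,\beta')$ over $|\beta'|\le B$. Call the maximizer $\beta_a$, and let $\eta_a$ be the corresponding point of $\cM$. Put $\mathrm{LR}(a)=2\{\pl(\hat\theta)-\pl(a,\beta_a)\}$.

\noindent{\it Step 2.} Let $\cV_a=\{(\beta',e^a\beta'/(1+e^a)):\beta'\in\R^p\}$. With the data held fixed, let $Z^*$ be standard normal on the orthogonal complement of $\hat J^{1/2}\cV_a$, and put
\[
T^*=|Z^*|^2-\dist^2\{Z^*,\hat J^{1/2}(\cM-\eta_a)\}.
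\]

\noindent{\it Step 3.} Let $c(a)$ be the larger of $\chi^2_{1,\gamma}$ and the $(1-\gamma)$-quantile of $T^*$. If $\hat J$ is singular, take $c(a)=\chi^2_{p,\gamma}$.
\medskip

\noindent The confidence set is $\mathcal A=\{a:\mathrm{LR}(a)\le c(a)\}$. The distance in Step 2 is found by least squares in $\beta'$ and a search over the scalar $\tau'\in[0,1]$.

\subsection{Large-sample properties}

All five theorems assume the following conditions, in which $Q$, $L$, $B_0$ and $B$ are fixed.

\medskip
\noindent{\it C1}. $Q$ is a probability measure with $\int e^{t|x|}dQ<\infty$ for all $t$, and $F$ has a density with respect to $Q$ satisfying $|\log(dF/dQ)(x)|\le L(1+|x|)$.

\noindent{\it C2}. Either (a) $Q$ is not singular with respect to Lebesgue measure, or (b) the origin is interior to the convex hull of the support of $Q$, and $n_0\le Ln_1$.

\noindent{\it C3}. $\alpha\in\R$ and $|\beta|\le B_0<B$.
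\medskip

For a fixed $F$ one can take $Q=F$, so bounded and Gaussian covariates both satisfy {\it C1}. Condition {\it C2}(a) puts no restriction on the design. Condition {\it C2}(b) admits centered discrete covariates, with $m$ still arbitrary. No bound is placed on $\alpha$.

\begin{thm}[Consistency and rates]
For all sample sizes and all $R>0$,
\[
\mathsf P\Big\{\sqrt S\,|\hat\beta-\beta|+\sqrt K\min(1,|\hat\alpha-\alpha|)>R\Big\}\le C/R^2 .
\]
\end{thm}

Let $\mathcal G$ be a fixed pointwise measurable class of functions, bounded by one, with a finite uniform entropy integral. Examples are the indicators of the orthants $(-\infty,x]$ and their symmetric convex hull. Put
\[
\hat\zeta=\big(1-e^{\alpha-\hat\alpha},\,(\hat\beta-\beta)^\top\big)^\top .
\]
Up to a deterministic scaling of its first coordinate, this is the error in estimating $(e^{-\alpha},\beta)$.

\begin{thm}[Asymptotic normality and efficiency]
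Suppose that $K\to\infty$. Then $\sigma^2\asymp1/K$ and the following hold.

(i) $I^{1/2}\hat\zeta\Rightarrow N(0,\Id)$. In particular,
\[
(\hat\alpha-\alpha)/\sigma\Rightarrow N(0,1),\qquad \Sigma^{-1/2}(\hat\beta-\beta)\Rightarrow N(0,\Id).
\]

(ii) $I^{1/2}(\hat\theta-\theta)\Rightarrow N(0,\Id)$ if and only if $M\tau^2(1-\tau)^2|\beta|^2=o(K^2)$. This condition is automatic if $n_0/n_1$ is bounded or $|\beta|$ is bounded away from zero.

(iii) In $\R^{p+1}\times\ell^\infty(\mathcal G)$, the pair $\{I^{1/2}\hat\zeta,\sqrt m(\hat F-F)\}$ differs by $o_p(1)$ from the correspondingly scaled sum of efficient influence functions. The covariance of this sum is the semiparametric efficiency bound. The sum is asymptotically tight, and it converges weakly to a centered Gaussian process along every subsequence on which its covariance converges.
\end{thm}

For fixed $(\theta,F)$ with $\beta\ne0$ and proportional sample sizes, we have $K\asymp N$. This case is Theorem 2 of Quan {\it et al.} (2024), with their index class understood to have uniformly bounded variation. The next result shows that neither the rates in Theorem 1 nor the condition in Theorem 2 can be improved.

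\begin{thm}[Sharpness]
For every design and every $(\theta,F)$ there are points $(\theta',F')$ and $(\theta'',F'')$ with
\[
|\alpha'-\alpha|\ge c\min(1,K^{-1/2}),\qquad |\beta''-\beta|\ge c\min(1,S^{-1/2}),
\]
such that the Kullback--Leibler divergence of the whole sample from $(\theta,F)$ to either point is at most $1/2$. Both points satisfy C1--C3 with larger fixed values of $L$ and $B_0<B$.

Consequently, under at least one of $(\theta,F)$ and $(\theta',F')$, any given estimator of the intercept has error at least $|\alpha'-\alpha|/2$ with probability at least $1/4$. The analogous statement holds for the slope.
\end{thm}

In particular, if $K$ is bounded, no estimator of the intercept is consistent at both $(\theta,F)$ and $(\theta',F')$. The last two theorems make no assumption on $K$. Their hypotheses hold whenever all three sample sizes diverge.

\begin{thm}[Limit law at any strength of identification]
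Suppose that $S\to\infty$ and $m\to\infty$. Let $Z\sim N(0,\Id_{2p})$, and let $\Pi_N(Z)$ be the almost surely unique point of $\cM_N=J^{1/2}(\cM-\eta)$ nearest to $Z$. Then the bounded Lipschitz distance between the laws of $J^{1/2}(\hat\eta-\eta)$ and $\Pi_N(Z)$ tends to zero.
\end{thm}

\begin{thm}[Valid and efficient confidence sets]
If $S\to\infty$ and $m\to\infty$, then $\liminf\mathsf P(\alpha\in\mathcal A)\ge1-\gamma$. If $K\to\infty$, then for every $t>0$, with probability tending to one,
\[
\{a:(a-\hat\alpha)^2/\sigma^2\le\chi^2_{1,\gamma}-t\}\subset\mathcal A\subset\{a:(a-\hat\alpha)^2/\sigma^2\le\chi^2_{1,\gamma}+t\}.
\]
\end{thm}

Since the sequences are arbitrary, the coverage is uniform over all $(\theta,F)$ allowed by {\it C1--C3} as $\min(n_1,m)\to\infty$. This includes $\beta=0$, where $\alpha$ is not identified.

\section{Examples}

\subsection{Above the threshold}

{\it Fixed parameters and an arbitrary design.} If $\theta$ is fixed and $\beta\ne0$, then
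\[
S\asymp\operatorname{median}(n_0,n_1,m),\qquad K\asymp\min(n,m).
\]
Efficiency therefore requires only $n,m\to\infty$. When $n_1=o(M)$, the unlabeled data improve the rate for the slope from the supervised $n_1^{-1/2}$ to $M^{-1/2}$.

If $n/N\to0$, then (\ref{env}) below shows that $\|h\|^2$ equals $\sum_{j=0}^1n_jG_j(h_j-h_2)^2$ up to a factor $1+O(n/N)$. Minimizing the latter over $b$ gives the Fisher information of the labeled data when $F$ is known. So the MLE does as well as if $F$ were known, which Quan {\it et al.} (2024) stated without proof.

\medskip
\noindent{\it Rare disease and small effects.} If $n_0\asymp n_1$, the threshold is
\[
\min(n,m)\,\pi^2(1-\pi)^2|\beta|^2\to\infty .
\]
For a rare disease, both $n$ and $m$ must be large compared with $(\pi|\beta|)^{-2}$. Enlarging only one of them does not suffice.

\medskip
\noindent{\it One labeled class.} If $n_1=0$ and $\alpha$ is fixed, then $K\asymp M|\beta|^4$. The estimators $\hat\alpha$ and $\hat\beta$ are each normal and efficient once $|\beta|\gg M^{-1/4}$. The standardized vector $I^{1/2}(\hat\theta-\theta)$ is asymptotically standard normal only under the stronger condition $|\beta|\gg M^{-1/6}$. This gap is the reason for using $\hat\zeta$ in Theorem 2.

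\subsection{Below the threshold}

{\it A very rare disease.} Let $n_0\asymp n_1\asymp m$, fix $\beta\ne0$, and let $\tau\asymp N^{-1/2}$. Then $K\asymp1$, and we may suppose that $\sigma\to\sigma_0\in(0,\infty)$. Put $t=(\tau'-\tau)/\{\tau(1-\tau)\}$. On bounded parts of $\cM_N$ we have $z=\Gamma(t,\delta^\top)^\top+O(N^{-1})$, with the constraint $t\ge-1/(1-\tau)$. Hence $\cM_N$ is asymptotically a $(p+1)$-dimensional half-space, and Theorem 4 gives
\[
e^{\hat\alpha-\alpha}\Rightarrow\max(0,\,1+\sigma_0Z_1).
\]
The error $\hat\alpha-\alpha$ escapes to $-\infty$ with limiting probability $\Phi(-1/\sigma_0)$.

\medskip
\noindent{\it No effect.} Let $p=1$, $\beta=0$, $n_0=n_1\to\infty$ and $m/N\to\kappa^2$ with $0<\kappa<1$, and fix $F$. Then
\[
z^\top Jz=\Var(X)\{n\delta^2/4+(nm/N)(u-\delta/2)^2\}.
\]
After an orthogonal transformation, $\cM_N$ tends to the cone $\{(t_1,t_2):|t_2|\le\kappa|t_1|\}$. Theorem 4 gives
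\[
\tfrac12\sqrt{n\Var(X)}\,|\hat\beta|\Rightarrow\max\Big\{|Z_1|,\ \frac{|Z_1|+\kappa|Z_2|}{1+\kappa^2}\Big\}.
\]
The corresponding limit for the supervised estimator is $|Z_1|$. So below the threshold the unlabeled data can make the MLE of the slope strictly worse.

\section{Concluding remarks}

The quantities $S$ and $K$ determine how well the slope and the intercept can be estimated, and $K\to\infty$ marks the range of the efficient normal theory. Some restrictions remain. The dimension is fixed, the slope is bounded, the covariates have exponential moments, and the model is correctly specified. The theorems concern a global maximizer of the likelihood, and we do not analyze an algorithm for finding it. Discrete covariates are covered only when $n_0\asymp n_1$. Some such restriction is needed, because the curvature of $v$ cannot be observed with a single binary covariate.

\appendix
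\section*{Appendix}

An {\it envelope} $\cE$ is a function $Ce^{C|x|}$ with $C\ge1$. Every envelope is $Q$-integrable. We write $\cH$ for the class of functions whose partial derivatives of orders $0,\dots,p$ are continuous and bounded by a given envelope. The constants in $\cE$ and $\cH$ may increase from one occurrence to the next, and only finitely many values are used. Since $e^{-B|x|}\le w_j/v\le e^{B|x|}$, condition {\it C1} gives
\begin{equation}\label{env}
\frac{dG_j}{dQ},\quad \frac1N\frac{d\mu}{dQ},\quad \frac{Nq_j}{n_j}\ \in\ [1/\cE,\cE].
\end{equation}
Let $e_j$ be the constant triple with a one in position $j$ and zeros elsewhere. If $n_1=0$, all terms and equations belonging to the case sample are omitted. Put $\nu_1=n_1$, $\nu_2=M$ and $\GG g=\sum_i\{g(x_i)-\mathsf Eg(x_i)\}$.

For a candidate $\theta'$ and a vector $b$, define
\[
\Delta=\big(0,\ b_1+\delta^\top x,\ b_2+\log(v'/v)\big),\qquad q_j^r=\frac{q_je^{r\Delta_j}}{\sum_kq_ke^{r\Delta_k}}\quad(0\le r\le1).
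\]
Let $\Var_r$ and $\Cov_r$ refer to the distribution $q^r(x)$ on $\{0,1,2\}$, so that $\|f\|^2=\int\Var_0(f)\,d\mu$. Put
\[
\cL(\Delta)=\sum_i\log\frac{q^1_{j_i}(x_i)}{q_{j_i}(x_i)},\qquad U(f)=\sum_i\Big(f_{j_i}-\sum_kq_kf_k\Big)(x_i).
\]
Then $\mathsf EU(f)=0$, and Taylor's formula gives
\begin{equation}\label{taylor}
\cL(\Delta)=U(\Delta)-\int_0^1(1-r)\sum_i\Var_r(\Delta)(x_i)\,dr .
\end{equation}
We measure the size of $(z,b)$ by
\[
\eps_1=|b_1|+|\delta|,\qquad \eps_2=|b_2|+|u|+\tau|\beta||\delta|,\qquad \eps=\eps_1+\eps_2,
\]
\[
D^2=n_1\eps_1^2+M\eps_2^2\asymp n_1b_1^2+Mb_2^2+d^2 .
\]

\begin{lem}
Up to an additive term free of $\theta'$, $\pl(\theta')=\max_b\cL(\Delta)$. At the maximum, $\sum_iq^1_j(x_i)=n_j$ and $p_i=q_2^1(x_i)/m$. There is a constant $C_0$ such that, with probability at least $1-C/N$, the maximizing $b$ satisfies $|b|\le C_0$ for all candidates simultaneously.
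\end{lem}

\begin{proof}
The function $l$ is invariant under rescaling of ${\bf p}$, so the constraint $\sum p_i=1$ can be dropped. Put $r_i=p_i/v'(x_i)$. Apply the identity
\[
-n_j\log t=\max_{a_j}(n_ja_j-e^{a_j}t)+n_j-n_j\log n_j
\]
to each denominator in $l$. Up to a constant,
\[
l=\max_a\sum_i\Big\{\log r_i+a_{j_i}+\log w'_{j_i}(x_i)-r_i\sum_je^{a_j}w'_j(x_i)\Big\}.
\]
For fixed $a$, the best $r_i$ is $1/\sum_je^{a_j}w'_j(x_i)$. What remains is the multinomial log-likelihood with probabilities proportional to $e^{a_j}w'_j$. These are exactly the probabilities $q^1$ as $b$ varies. The equations $\sum_iq_j^1(x_i)=n_j$ express stationarity in $a$, and $p_i\propto v'(x_i)r_i\propto q_2^1(x_i)$.

Let $\omega_j=n_je^{b_j}/\sum_kn_ke^{b_k}$, with $b_0=0$. Then $q_j^1/\omega_j\in[1/\cE,\cE]$ for an envelope free of $b$ and $\theta'$. By Chebyshev's inequality, $N^{-1}\sum_i\cE(x_i)\le C$ with probability at least $1-C/N$. Jensen's inequality then gives $N^{-1}\sum_i1/\cE(x_i)\ge1/C$. On this event stationarity forces $\omega_j\asymp n_j/N$ for each $j$, so $b$ is bounded.
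\end{proof}

From now on $\Delta$ is used only with $|b|\le C_0$. Then $|\Delta_j|\le C(1+|x|)$, so (\ref{env}) also holds for $q^r$. For real numbers $f_0=0,f_1,f_2$ we have
\[
\sum_{j<k}\frac{n_jn_k}N(f_j-f_k)^2\asymp n_1f_1^2+Mf_2^2 .
\]
Indeed, $M/3\le n_0m/N\le M$, $n_0n_1/N\le n_1$ and $n_1m/N\le\min(n_1,M)$. For the lower bound on the term $n_1f_1^2$, either $n_0\ge m$ and $n_0n_1/N\ge n_1/3$, or both of the other weights are at least $n_1/3$. Hence, for triples with $f_0=0$,
\begin{equation}\label{var}
(n_1f_1^2+Mf_2^2)/\cE\le N\Var_r(f)\le(n_1f_1^2+Mf_2^2)\,\cE .
\end{equation}

\begin{lem}
Let $h=h(z,b)$.

(a) For $k=1,2$, both $\Delta_k$ and $h_k$ belong to $\eps_k\cH$. Moreover, $\Delta_1=h_1$ and $\Delta_2-h_2\in\eps\eps_2\cH$.

(b) For each envelope, $Q\{(n_1f_1^2+Mf_2^2)/\cE\}\gtrsim D^2$ for $f=\Delta$ and for $f=h$.

The assertions that involve only $h$ hold for all $(z,b)$. In particular, $\|h(z,b)\|\asymp D$ and $z^\top Jz\asymp d^2$.
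\end{lem}

\begin{proof}
Since $v=1+\tau(\beta^\top x)\psi(\beta^\top x)$, we have
\begin{equation}\label{diff}
v'-v=(u^\top x)\psi(\beta'^\top x)+\tau(\beta^\top x)(\delta^\top x)\int_0^1\dot\psi\{(\beta+r\delta)^\top x\}\,dr .
\end{equation}
All derivatives of $\psi$ at $t$ are bounded by $e^{|t|}$, also for complex $t$. Thus $v'-v\in\eps_2\cH$, and $v'-v$ differs from the numerator in (\ref{h}) by an element of $|\delta|\eps_2\cH$. The function $v_r=v+r(v'-v)$ is at least $e^{-B|x|}$, so $1/v_r\in\cH$. Part (a) follows from
\[
\log\frac{v'}v=(v'-v)\int_0^1\frac{dr}{v_r}=\frac{v'-v}v-(v'-v)^2\int_0^1\frac{1-r}{v_r^2}\,dr .
\]

For (b), note first that $Q$ is not carried by a hyperplane, so $Q(f_1^2/\cE)\gtrsim\eps_1^2$. If $f=\Delta$, put $\lambda=1-e^{-b_2}$, $g=\lambda v+(v'-v)$ and $\beta^\circ=\beta'$. Then $g=e^{-b_2}v(e^{\Delta_2}-1)$. If $f=h$, put $\lambda=b_2$, $g=vh_2$ and $\beta^\circ=\beta$. In both cases $|\lambda|\asymp|b_2|$, and $|g|\le|f_2|\cE$ on $\R^p$. Also, $g$ is entire, with $|g|\le\eps_2\cE$ on $\mathbb C^p$. Its Taylor polynomial of degree two at the origin is
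\[
\lambda+(\lambda\tau\beta+u)^\top x+\tfrac12\big\{\lambda\tau(\beta^\top x)^2+(u^\top x)(\beta^{\circ\top}x)+\tau(\beta^\top x)(\delta^\top x)\big\}.
\]
The matrix $\beta\delta^\top+\delta\beta^\top$ has Frobenius norm at least $|\beta||\delta|$. So the coefficients of degrees $0$, $1$ and $2$ control, in turn, $|\lambda|$, $|u|$ and $\tau|\beta||\delta|$. The norm of the coefficient vector is therefore at least $c\eps_2$.

Assume {\it C2}(a), and suppose that $Q(g^2/\cE)/\eps_2^2\to0$ along some sequence of parameters. By Montel's theorem, a subsequence of $g/\eps_2$ converges locally uniformly on $\mathbb C^p$ to an entire function. The limit is nonzero by the bound on the coefficients, and it vanishes $Q$-almost everywhere by Fatou's lemma. This is impossible, because the real zeros of a nonzero entire function form a Lebesgue null set. Hence $Q(g^2/\cE)\gtrsim\eps_2^2$ for every envelope, and (b) follows.

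Assume {\it C2}(b). We have $g=\lambda v+(u^\top x)\psi(\beta^{\circ\top}x)+O(|\delta|\cE)$. The functions $v$ and $\psi$ are positive, and for $u\ne0$ the function $u^\top x$ takes each sign with positive $Q$-probability. So the sum of the first two terms is not $Q$-null unless $(\lambda,u)=0$. Compactness in $(\tau,\beta,\beta^\circ)$ and in the direction of $(\lambda,u)$ gives
\[
|\lambda|+|u|\lesssim\{Q(g^2/\cE)\}^{1/2}+|\delta| .
\]
Since $M|\delta|^2\le Ln_1\eps_1^2\lesssim n_1Q(f_1^2/\cE)$, (b) follows again.

The last assertions follow from (a), (b), (\ref{env}) and (\ref{var}).
\end{proof}

Put $c^r_{kl}=\Cov_r(e_k,e_l)$ for $k,l\in\{1,2\}$. Up to sign, each is a sum of products $q^r_jq^r_{j'}$. Lemma 2(a) and the bound $|\Delta_j|\le C(1+|x|)$ give $|q_j^r/q_j-1|\le\eps\cE$. Together with (\ref{var}), this yields
\begin{equation}\label{c}
N|c^r_{kl}|\le\sqrt{\nu_k\nu_l}\,\cE,\qquad N|c^r_{kl}-c^0_{kl}|\le\eps\sqrt{\nu_k\nu_l}\,\cE,\qquad |c^r_{12}|\le c^r_{11}.
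\end{equation}

\begin{lem}
There is a random variable $\xi\ge0$ with $\mathsf E\xi^2\le C$ that has the following properties. For all $f=(0,f_1,f_2)$ with $f_k\in a_k\cH$, writing $A^2=n_1a_1^2+Ma_2^2$,
\begin{equation}\label{emp}
|U(f)|\le\xi A,\qquad |\GG\Var_0(f)|\le\xi A^2/\sqrt N .
\end{equation}
Moreover, on an event $\Omega$ of probability at least $1-C/N$, for all candidates and all $|b|\le C_0$,
\begin{equation}\label{two}
-\xi D-CD^2\le\cL(\Delta)\le\xi D-cD^2 .
\end{equation}
\end{lem}

\begin{proof}
For deterministic functions $t_i$ bounded by envelopes, we claim that
\begin{equation}\label{max}
\mathsf E\sup_{g\in\cH}\Big|\sum_i\{(t_ig)(x_i)-\mathsf E(t_ig)(x_i)\}\Big|^2\le\sum_i\mathsf E(t_i^2\cE)(x_i).
\end{equation}
Let $\rho(x)=\exp\{C(1+|x|^2)^{1/2}\}$ with $C$ large. The functions $g/\rho$, $g\in\cH$, form a bounded set in the Sobolev space $H^p(\R^p)$. Since $p>p/2$, evaluation at $x$ is represented in this space by an element $k_x$ of uniformly bounded norm. So the supremum is at most a constant times the norm of the centered sum of the independent vectors $(t_i\rho)(x_i)k_{x_i}$. Variances add in a Hilbert space, which proves (\ref{max}).

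For the first bound in (\ref{emp}), take $t_i=1\{j_i=k\}-q_k$. The means sum to zero, and the right side of (\ref{max}) is $\int c^0_{kk}\cE\,d\mu\lesssim\nu_k$. For the second bound, take $t_i=c^0_{kl}$, and use (\ref{c}) and the fact that $f_kf_l\in a_ka_l\cH$. Taking $t_i=1/(N\cE)$, we can also arrange that
\[
N^{-1}\big|\GG\{(n_1f_1^2+Mf_2^2)/\cE\}\big|\le\xi A^2/\sqrt N
\]
for the envelope in (\ref{var}).

Let $\Omega$ be the event that $\xi\le c\sqrt N$ for a small $c$, and that $N^{-1}\sum_i\cE(x_i)\le C$ for each envelope in use, including the one in Lemma 1. Chebyshev's inequality gives $\mathsf P(\Omega^c)\le C/N$. On $\Omega$, the last display, (\ref{env}), (\ref{var}) and Lemma 2 give $\sum_i\Var_r(\Delta)(x_i)\asymp D^2$ uniformly in $r$. Now (\ref{two}) follows from (\ref{taylor}).
\end{proof}

\noindent{\it Proof of Theorem 1}: \ At $\theta'=\theta$ and $b=0$ we have $\cL=0$. By Lemma 1 and (\ref{two}), on $\Omega$ and for every $t\ge0$,
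\begin{equation}\label{loc}
\pl(\theta')\ge\pl(\theta)-t\quad\Longrightarrow\quad d\le C(\xi+\sqrt t).
\end{equation}
Thus the value $\hat d$ of $d$ at the MLE satisfies $\mathsf P(\hat d>R)\le C/R^2+C/N$. Since $\hat d^2\le CN$ always, the second term can be absorbed in the first.

Clearly $\sqrt S|\delta|\le d$. It remains to prove the deterministic inequality
\begin{equation}\label{geom}
\sqrt K\min(1,|\alpha'-\alpha|)\le8d .
\end{equation}
We may assume that $K>0$ and $d\le\sqrt K/8$. Since $K\le S|\beta|^2$, we then have $|\delta|\le|\beta|/8$. The identity $(\tau'-\tau)(\beta+\delta)=u-\tau\delta$ gives
\[
|\tau'-\tau|\le\frac{2d}{|\beta|}\Big(\frac1{\sqrt M}+\frac\tau{\sqrt S}\Big)\le\frac{4d\,\tau(1-\tau)}{\sqrt K}\le\frac{\tau(1-\tau)}2 .
\]
Therefore $|\alpha'-\alpha|\le2|\tau'-\tau|/\tau+2|\tau'-\tau|/(1-\tau)\le8d/\sqrt K$. \qed

\medskip
Let $\mathcal C$ be the span of $e_1$ and $e_2$. Let $h^\perp(z)$ be the residual of $h(z,0)$ after orthogonal projection on $\mathcal C$, so that $\|h^\perp(z)\|^2=z^\top Jz$. Define $W\in\R^{2p}$ and $\tilde k\in\mathcal C$ by
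\[
W^\top z=U\{h^\perp(z)\},\qquad \langle\tilde k,k\rangle=U(k)\quad(k\in\mathcal C).
\]

\begin{lem}
Suppose that $S\to\infty$ and $m\to\infty$. Then $Z_N=J^{-1/2}W\Rightarrow N(0,\Id_{2p})$. For each fixed $R$, uniformly over candidates with $d\le R$,
\begin{equation}\label{lan}
\pl(\theta')-\pl(\theta)=W^\top z-\tfrac12z^\top Jz+o_p(1).
\end{equation}
With the same uniformity, the maximizing $b$ satisfies $D=O_p(1)$, $\eps=o_p(1)$ and $\|h(z,b)-h^\perp(z)-\tilde k\|=o_p(1)$.
\end{lem}

\begin{proof}
Since $S\lesssim n_0$, we have $M\to\infty$. For a given $z$, consider two values of $b$. The first maximizes $\cL(\Delta)$. The second maximizes $U(h)-\|h\|^2/2$, and for it $h=h^\perp(z)+\tilde k$. Both have $D=O_p(1)$ uniformly. For the first, compare with $b=0$ in (\ref{two}). For the second, use Lemma 2 and $\|\tilde k\|\lesssim\xi$. Hence, for both values,
\[
|\delta|+\eps_2\lesssim D(S^{-1/2}+M^{-1/2})=o_p(1).
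\]

The coordinate $b_1$ needs a separate argument, because $n_1\ge1$ may be bounded. The two stationarity equations in $b_1$ are
\[
\int_0^1\sum_i(c^r_{11}\Delta_1+c^r_{12}\Delta_2)(x_i)\,dr=U(e_1),\qquad \int(c^0_{11}h_1+c^0_{12}h_2)\,d\mu=U(e_1).
\]
On $\Omega$, the factor multiplying $b_1$ in either equation is of order $n_1$, by (\ref{var}). The other terms on the left are $O\{n_1(|\delta|+\eps_2)\}$, because $|c^r_{12}|\le c^r_{11}$. Thus
\begin{equation}\label{b1}
|b_1|\lesssim|\delta|+\eps_2+|U(e_1)|/n_1 .
\end{equation}
Now $U(e_1)=-\GG q_1$ has variance at most $\int q_1^2d\mu\lesssim n_1^2/N$. So $\eps=o_p(1)$ for both values of $b$.

By (\ref{taylor}), (\ref{c}), (\ref{emp}) and Lemma 2(a), on $\Omega$,
\[
\big|\cL(\Delta)-U(h)+\tfrac12\|h\|^2\big|\lesssim(1+\xi)(\eps+N^{-1/2})(D+D^2).
\]
The right side is $o_p(1)$ at both maximizers. Hence
\[
\max_b\cL(\Delta)=W^\top z-\tfrac12z^\top Jz+\tfrac12\|\tilde k\|^2+o_p(1),
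\]
and the first value of $b$ maximizes the quadratic up to $o_p(1)$. This proves the assertions about $b$. Subtracting the case $z=0$ gives (\ref{lan}).

For the limit of $Z_N$, take any sequence $z$ with $z^\top Jz=1$, and let $h=h^\perp(z)$. Then $D\asymp1$. Also $\eps\to0$, because $\langle h,e_1\rangle=0$ gives (\ref{b1}) without its last term. Each summand of $U(h)$ is centered, since
\[
n_jG_j\Big(h_j-\sum_kq_kh_k\Big)=\langle h,e_j\rangle=0\qquad(j=0,1,2).
\]
The variances therefore add to $\|h\|^2=1$. The third absolute moments add to at most $C\sum_k\nu_k\eps_k^3\le C\eps D^2\to0$. Lyapunov's theorem and the Cram\'er--Wold device complete the proof.
\end{proof}

\noindent{\it Proof of Theorem 2}: \ Since $K\lesssim\min(S,M)$, Lemma 4 applies. For $\zeta=(s,\delta^\top)^\top$, Lemma 2 gives
\begin{equation}\label{I}
\zeta^\top I\zeta\asymp S|\delta|^2+M\tau^2|\delta+(1-\tau)s\beta|^2 .
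\end{equation}
The minimum of the right side over $\delta$ is
\[
s^2(1-\tau)^2|\beta|^2\,\frac{SM\tau^2}{S+M\tau^2}\asymp Ks^2 .
\]
Hence $\sigma^2\asymp1/K$. Also $I_{11}\asymp M\tau^2(1-\tau)^2|\beta|^2$.

\medskip
{\it Part (i).} Parametrize candidates by $\zeta$, with $s=1-e^{\alpha-\alpha'}$. Direct calculation gives
\begin{equation}\label{exact}
\tau'=\frac{\tau}{1-(1-\tau)s},\qquad u=\frac{\tau\{\delta+(1-\tau)s\beta\}}{1-(1-\tau)s}.
\end{equation}
Thus $z$ is obtained from $\Gamma\zeta$ by multiplying its second block by the scalar $\{1-(1-\tau)s\}^{-1}$. For $|s|\le1/2$, Lemma 2 yields
\begin{equation}\label{flat}
d\asymp|I^{1/2}\zeta|,\qquad |J^{1/2}(z-\Gamma\zeta)|\lesssim|s|\,|I^{1/2}\zeta| .
\end{equation}
On each set $\{|I^{1/2}\zeta|\le R\}$, both $s$ and $\delta$ tend to zero uniformly. So the set eventually consists of candidates, and on it (\ref{lan}) becomes
\begin{equation}\label{lan2}
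\pl(\theta')-\pl(\theta)=W^\top\Gamma\zeta-\tfrac12\zeta^\top I\zeta+o_p(1).
\end{equation}
By (\ref{loc}), (\ref{geom}) and (\ref{flat}), $I^{1/2}\hat\zeta=O_p(1)$. The quadratic in (\ref{lan2}) is maximized at $\tilde\zeta=I^{-1}\Gamma^\top W$. The matrix $I^{-1/2}\Gamma^\top J^{1/2}$ has orthonormal rows, so $I^{1/2}\tilde\zeta\Rightarrow N(0,\Id)$. Comparing (\ref{lan2}) at $\hat\zeta$ and at $\tilde\zeta$ gives $I^{1/2}(\hat\zeta-\tilde\zeta)=o_p(1)$. Finally,
\[
\hat\alpha-\alpha=-\log(1-\hat s)=\hat s+\hat s^2\{\tfrac12+o_p(1)\},
\]
and (i) follows.

\medskip
{\it Part (ii).} The last expansion gives
\[
I^{1/2}(\hat\theta-\theta)=I^{1/2}\hat\zeta+\{\tfrac12+o_p(1)\}(\hat s/\sigma)^2t_N,
\]
where $t_N$ is $\sigma^2$ times the first column of $I^{1/2}$. Thus $|t_N|^2\asymp I_{11}/K^2$. If $t_N\to0$, the limit is standard normal. Otherwise there is a subsequence on which $|t_N|\to\infty$ or $t_N$ has a nonzero limit. In the first case tightness fails, and in the second the limit law has a nonzero mean. If $n_0/n_1$ or $1/|\beta|$ is bounded, then $M\tau^2\lesssim S$, so $I_{11}\asymp K$ and $t_N\to0$.

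\medskip
{\it Part (iii): expansion.} Let $\cT=\{h(\Gamma\zeta,b)\}$, a space of dimension at most $p+3$. The element $\tilde h=h^\perp(\Gamma\tilde\zeta)+\tilde k$ of $\cT$ satisfies $\langle\tilde h,h\rangle=U(h)$ for all $h\in\cT$, and $\|\tilde h\|=O_p(1)$. Lemma 4, part (i) and (\ref{flat}) show that $\|h(\hat z,\hat b)-\tilde h\|=o_p(1)$. By Lemma 2, the value $\hat\Delta$ at the MLE therefore satisfies $\sqrt{\nu_k}\,|\hat\Delta_k-\tilde h_k|\le o_p(1)\cE$. It follows from (\ref{c}) that, at the MLE,
\[
q_2^1-q_2=\int_0^1\Cov_r(e_2,\hat\Delta)\,dr=\Cov_0(e_2,\tilde h)+o_p(1)\frac{\sqrt M}N\,\cE .
\]
By Lemma 1,
\[
m(\hat F-F)g=\GG(q_2g)+\sum_i\{g(q_2^1-q_2)\}(x_i).
\]

We use the maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1) in each of the three samples. For any deterministic function $t$, it bounds $\mathsf E\sup_{g\in\mathcal G}|\GG(tg)|$ by a constant, depending on $\mathcal G$, times $(\int t^2d\mu)^{1/2}$. Take $t=\Cov_0(e_2,h)$, with $h$ in an orthonormal basis of $\cT$. Then $|t|\le\sqrt M\cE/N$, so the bound is $O(\sqrt{M/N})$. Since $M\le m$, we obtain, uniformly over $\mathcal G$,
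\begin{equation}\label{F}
\sqrt m(\hat F-F)g=\sqrt m\,\tilde F(g)+o_p(1),\qquad \tilde F(g)=\frac{\GG(q_2g)+\langle ge_2,\tilde h\rangle}{m}.
\end{equation}

\medskip
{\it Part (iii): weak convergence.} The class $\mathcal G$ is totally bounded in $L^2(Q)$, and $F(g-g')^2\lesssim\{Q(g-g')^2\}^{1/2}$ for $g,g'\in\mathcal G$. Since $\|ge_2\|^2\le mFg^2$, the process $m^{-1/2}\langle ge_2,\tilde h\rangle$ is asymptotically equicontinuous.

For $m^{-1/2}\GG(q_2g)$ we use Theorem 2.11.1 of van der Vaart and Wellner (1996). It gives asymptotic equicontinuity of a centered sum of independent processes under three conditions. First, the supremum norms of the summands must satisfy the Lindeberg condition. Here they are at most $m^{-1/2}$. Second, the summed second moments of the increments must tend to zero uniformly with the distance. Here they are at most $F(g-g')^2$. Third, for the random semimetric whose square is the sum of squared increments, the entropy integral over any shrinking interval $(0,\delta_N)$ must tend to zero in probability. Here that semimetric is the $L^2$ distance for a discrete measure of total mass $m^{-1}\sum_iq_2^2(x_i)=O_p(1)$, so the uniform entropy assumption suffices.

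The finite-dimensional marginals are linear combinations, with bounded coefficients, of $Z_N$, of variables $m^{-1/2}\GG(q_2g)$, and of $U(e_k)/\sqrt{\nu_k}=-\GG q_k/\sqrt{\nu_k}$. Each of these has bounded variance, and the third absolute moments of its centered summands add to $o(1)$. For $Z_N$ this was shown in Lemma 4. For the others it follows from the bounds $m^{-1/2}$, $\cE/\sqrt N$ and $M^{-1/2}$ on the uncentered summands. Lyapunov's theorem gives the Gaussian limits.

\medskip
{\it Part (iii): efficiency.} Consider the submodel with parameter $\theta+r\zeta$ and covariate law $dF_r\propto e^{rk}dF$, where $k$ is bounded. At $r=0$, the score of an observation from sample $j$ is $\ell_j=h_j(\Gamma\zeta,0)-h_2(\Gamma\zeta,0)+k$, centered under $G_j$. Thus $\ell_j=h^\circ_j+k^\circ$, where $h^\circ=h(\Gamma\zeta,b)$ for some $b$, and the function $k^\circ$ is common to all samples. Let $\Lambda=\sum_i\ell_{j_i}(x_i)$ be the total score.

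The $L^2$ closure of these total scores contains the centered version of $\sum_i(h_{j_i}+k)(x_i)$ for every $h\in\cT$ and $k\in L^2(\mu)$. It therefore contains $U(h)$ for $h\in\cT$, and $\GG(q_2g)$. Hence it contains $\tilde F(g)$ and the coordinates of $\tilde\zeta$.

Next, $\Cov\{U(h),\Lambda\}=\langle h,\ell\rangle=\langle h,h^\circ\rangle$ for $h\in\cT$. So $\mathsf E(\tilde h\Lambda)=h^\circ$, and in particular $\mathsf E(\tilde\zeta\Lambda)=\zeta$. Writing $\bar\ell=\sum_jq_j\ell_j$, we also have
\[
\mathsf E\{\tilde F(g)\Lambda\}=\frac1m\int q_2g\bar\ell\,d\mu+\frac1m\int q_2g(\ell_2-\bar\ell)\,d\mu=F(g\ell_2)=\frac{d}{dr}F_rg\Big|_{r=0}.
\]
Thus $(\tilde\zeta,\tilde F)$ lies in the closed span of the scores and represents the derivative of $(\theta,F)$. It is therefore the sum of the efficient influence functions. By the Cauchy--Schwarz inequality, the variance of any linear combination of its coordinates is the supremum of the corresponding Cram\'er--Rao bounds over the submodels. In particular, $\Var(\tilde\zeta)=I^{-1}$ is the bound for $\theta$. \qed

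\medskip
\noindent{\it Proof of Theorem 3}: \ Given a candidate $\theta'$, choose $F'$ so that the law of the largest sample is unchanged. If $m\ge n_0$, take $F'=F$ and $*=2$. Otherwise take $dF'\propto(v'/v)dF$ and $*=0$. Then $F'$ satisfies {\it C1} with a larger constant, and $dG'_j\propto e^{\Delta_j-\Delta_*}dG_j$ with $b=0$.

Let $f$ be $\Delta_j-\Delta_*$, centered under $G_j$. The divergence from $G_j$ to $G'_j$ is $\log G_je^f\le G_j(f^2e^{|f|})$. By Lemma 2(a), the total divergence is at most $C(n_1\eps_1^2+m\eps_2^2)$ if $*=0$, and at most $C\{n_0\eps_2^2+n_1(\eps_1+\eps_2)^2\}$ if $*=2$. In both cases it is at most $Cd^2$.

For the intercept, use (\ref{exact}) with $s=c\min(1,K^{-1/2})$ and $c\le1/2$. Take $\delta=0$ if $M\tau^2\le S$, and $\delta=-(1-\tau)s\beta$ otherwise. Then $|\beta'|\le|\beta|$, $\alpha'-\alpha\ge s$ and $d^2\le4Ks^2\le4c^2$.

For the slope, let $t=c\min(1,S^{-1/2})$ with $c\le(B-B_0)/2$. If $\beta\ne0$, take $\beta''=(1+t/|\beta|)\beta$ and $\tau''=\tau|\beta|/|\beta''|$. Then $u=0$ and $d^2\le c^2$. If $\beta=0$, take any $\beta''$ of length $t$, and take $\tau''>0$ so small that $d^2\le2c^2$.

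For small $c$, both divergences are at most $1/2$. By Pinsker's inequality, so are the total variation distances. The two error probabilities of any test between $(\theta,F)$ and either point therefore add to at least $1/2$. Apply this to the test that selects the parameter value nearer to the estimate. \qed

\medskip
\noindent{\it Proof of Theorem 4}: \ The sets $\cM_N$ are closed and contain the origin. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $\dist(\cdot,\cM_N)$ converges locally uniformly. The limit is $\dist(\cdot,\cM_\infty)$, where $\cM_\infty$ is its zero set, because the nearest points to any given point stay bounded. It is enough to work along such a subsequence.

Almost every point $t$ has a unique nearest point in a given nonempty closed set. Indeed, the squared distance is differentiable almost everywhere by Rademacher's theorem. At a point of differentiability, its gradient equals $2(t-t')$ for every nearest point $t'$.

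Put $\hat t=J^{1/2}(\hat\eta-\eta)$, which is $O_p(1)$ by (\ref{loc}). In the coordinate $t=J^{1/2}z$, the right side of (\ref{lan}) is $(|Z_N|^2-|Z_N-t|^2)/2+o_p(1)$. Any point of $\cM_N$ nearest to $Z_N$ has norm at most $2|Z_N|$. Since $S\to\infty$, it satisfies $|\beta'|\le B$ with probability tending to one. Therefore
\begin{equation}\label{proj}
|Z_N-\hat t|^2=\dist^2(Z_N,\cM_N)+o_p(1).
\end{equation}
Every weak limit point $(Z,t)$ of $(Z_N,\hat t)$ thus satisfies $t\in\cM_\infty$ and $|Z-t|=\dist(Z,\cM_\infty)$. By uniqueness, $\hat t$ converges weakly to the projection of $Z$ on $\cM_\infty$. The same argument applies to $\{Z,\Pi_N(Z)\}$. \qed

\medskip
\noindent{\it Proof of Theorem 5}: \ We first show that
\begin{equation}\label{Jhat}
A_N=(J^{-1/2}\hat JJ^{-1/2})^{1/2}\to\Id\quad\text{in probability}.
\end{equation}
By Lemma 1, the fitted versions of $\mu$ and $q$ are the counting measure on the observations and the value of $q^1$ at the MLE. Let $\hat h(z,b)$ be (\ref{h}) evaluated at $\hat\theta$. Then $\hat h_1=h_1$. The function $h_2$ depends on $\theta$ only through $\beta$ and $\tau\beta$, and
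\[
|\hat h_2-h_2|\le\{(|\hat\delta|+|\hat u|)\eps_2+|\hat u||\delta|\}\,\cE .
\]
Here $\hat\delta$ and $\hat u$ belong to the MLE, while $\eps_2$, $\delta$ and $D$ belong to an arbitrary $(z,b)$. We have $\hat\delta=o_p(1)$, $\sqrt M|\hat u|=O_p(1)$ and $|\delta|\lesssim D/\sqrt S$. Hence $\sqrt M|\hat h_2-h_2|\le o_p(1)D\cE$. By (\ref{c}), (\ref{emp}) and Lemma 4,
\[
\sum_i\Var_1(\hat h)(x_i)=\|h\|^2\{1+o_p(1)\}
\]
uniformly in $(z,b)$. Minimizing over $b$ proves (\ref{Jhat}). The matrices $\hat J^{1/2}$ and $A_NJ^{1/2}$ differ by an orthogonal factor on the left, so we may use the latter in computing the law of $T^*$.

\medskip
{\it Coverage.} Take a subsequence as in the proof of Theorem 4, along which the $p$-dimensional subspaces $J^{1/2}\cV_\alpha\subset\cM_N$ also converge, to $\cV\subset\cM_\infty$. Decompose $Z=Z^\parallel+Z^\perp$ along $\cV$ and $\cV^\perp$. For $t\in\cV$ and $r\in\cV^\perp$, put
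\[
T(t,r)=|r|^2-\dist^2(t+r,\cM_\infty)=\sup_{t'\in\cM_\infty}\{2r^\top(t'-t)-|t'-t|^2\}.
\]
The restricted maximizer at $a=\alpha$ has $d=O_p(1)$ by (\ref{loc}). So (\ref{lan}) and (\ref{proj}) give
\[
\{J^{1/2}(\eta_\alpha-\eta),\ \mathrm{LR}(\alpha),\ A_N\}\Rightarrow\{Z^\parallel,\ T(Z^\parallel,Z^\perp),\ \Id\}.
\]
By Skorokhod's representation we may take this convergence to be almost sure. The conditional law of $T^*$ then converges weakly to the conditional law of $T(Z^\parallel,Z^\perp)$ given $Z^\parallel$, because $Z^\parallel$ and $Z^\perp$ are independent. Let $c_\infty$ be the larger of $\chi^2_{1,\gamma}$ and the lower $(1-\gamma)$-quantile of the latter law. Lower quantiles are lower semicontinuous under weak convergence, so $\liminf c(\alpha)\ge c_\infty$. Hence
\[
\limsup\mathsf P\{\mathrm{LR}(\alpha)>c(\alpha)\}\le\mathsf P\{T(Z^\parallel,Z^\perp)\ge c_\infty\}.
\]
The function $T(t,\cdot)$ is convex and vanishes at zero. Each of its positive level sets therefore lies in the boundary of a convex set and is Lebesgue null. Since $c_\infty>0$ is a function of $Z^\parallel$, the last probability equals $\mathsf P(T>c_\infty)\le\gamma$.

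\medskip
{\it Efficiency.} Suppose that $K\to\infty$. Since $T^*\le|Z^*|^2$, we always have $c(a)\le\chi^2_{p,\gamma}$. By (\ref{loc}) and (\ref{geom}), $\sup_{a\in\mathcal A}|a-\alpha|=O_p(\sigma)$. It therefore suffices to consider $|a-\alpha|\le R\sigma$ for fixed $R$. Uniformly over these $a$, (\ref{loc}) and (\ref{lan2}) give
\[
J^{1/2}(\eta_a-\eta)=O_p(1),\qquad \mathrm{LR}(a)=(a-\hat\alpha)^2/\sigma^2+o_p(1).
\]

By (\ref{geom}) and (\ref{flat}), every limit $\cM_\infty$ is a linear space of dimension $p+1$. Take any deterministic matrices $A_N\to\Id$ and any bounded points $t_N=J^{1/2}(\eta_N'-\eta)$ with $\eta'_N\in\cV_{a_N}$. The sets $A_N(\cM_N-t_N)$ then have the same limit $\cM_\infty$, and they contain the $p$-dimensional spaces $A_NJ^{1/2}\cV_{a_N}$. Along a further subsequence, $Z^*$ is thus asymptotically standard normal on the orthogonal complement of a $p$-dimensional subspace of $\cM_\infty$. The statistic $T^*$ tends to the squared length of the projection of this vector on $\cM_\infty$, which is $\chi^2_1$. Since the sequences were arbitrary, $c(a)\to\chi^2_{1,\gamma}$ in probability, uniformly over $|a-\alpha|\le R\sigma$. The two inclusions follow. \qed

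\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. {\it Econometrica} 80, 2153--2211.

Andrews, I. and Mikusheva, A. (2016). Conditional inference with a functional nuisance parameter. {\it Econometrica} 84, 1571--1612.

Chen, Y.-C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.

Chernoff, H. (1954). On the distribution of the likelihood ratio. {\it Ann. Math. Statist.} 25, 573--578.

Cosslett, S. R. (1981). Efficient estimation of discrete-choice models. In {\it Structural Analysis of Discrete Data with Econometric Applications}. MIT Press.

Cox, G. (2020). Weak identification with bounds in a class of minimum distance models. arXiv:2012.11222.

Gilbert, P. B. (2000). Large sample theory of maximum likelihood estimates in semiparametric biased sampling models. {\it Ann. Statist.} 28, 151--194.

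Gilbert, P. B., Lele, S. R. and Vardi, Y. (1999). Maximum likelihood estimation in semiparametric selection bias models with application to AIDS vaccine trials. {\it Biometrika} 86, 27--43.

Hastie, T. and Fithian, W. (2013). Inference from presence-only data; the ongoing controversy. {\it Ecography} 36, 864--867.

Lancaster, T. and Imbens, G. (1996). Case-control studies with contaminated controls. {\it J. Econometrics} 71, 145--160.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. {\it Econometrica} 71, 1027--1048.

Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. {\it Biometrika} 66, 403--411.

Qin, J. (1999). Empirical likelihood ratio based confidence intervals for mixture proportions. {\it Ann. Statist.} 27, 1368--1384.

Quan, Z., Lin, Y., Chen, K. and Yu, W. (2024). Efficient semi-supervised inference for logistic regression under case-control studies. arXiv:2402.15365.

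Staiger, D. and Stock, J. H. (1997). Instrumental variables regression with weak instruments. {\it Econometrica} 65, 557--586.

Tian, Y., Zhang, X. and Tan, Z. (2023). On semi-supervised estimation using exponential tilt mixture models. arXiv:2311.08504.

van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.

Vardi, Y. (1985). Empirical distributions in selection bias models. {\it Ann. Statist.} 13, 178--203.

Wang, H. (2020). Logistic regression for massive data with rare events. arXiv:2006.00683.

Zhang, A. G. and Chen, J. (2023). Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103.

Zhang, X. and Tan, Z. (2020). Semi-supervised logistic learning based on exponential tilt mixture models. {\it Stat} 9; arXiv:1906.07882.

Zou, F., Fine, J. P. and Yandell, B. S. (2002). On empirical likelihood for a semiparametric mixture model. {\it Biometrika} 89, 61--75.

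\endgroup
\end{document}
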